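# THE SIZE OF COMPACT FORMULATIONS FOR TWO SETS WITH DIVISIBLE CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti and Wolsey used unions of polyhedra to obtain extended formulations of size (constraints × variables) $O(n^4)\times O(n^4)$ for a single node flow model with $n$ divisible capacities, and $O(m^3)\times O(m^2)$ for a mixing set with $m$ rows and two divisible capacities. We ask how far these sizes can be reduced.

For the flow model we obtain matching bounds whenever the capacities are distinct and the demand exceeds the largest capacity and is not a multiple of the smallest. The least number of inequalities is then $\Theta(n^2)$. If $N$ inequalities are allowed, with $N$ between a constant multiple of $n^2$ and $2^{n/\log n}$, the least number of variables is $\Theta(n^2/\log(N/n^2))$. Compact formulations of these instances thus need $\Omega(n^2/\log n)$ variables. The mixing set behaves differently: for every fixed $\eta>0$ it has a formulation with $O(m^{2+\eta})$ constraints and only $O(m\log m)$ variables.

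**Keywords:** Mixed Integer Sets, Extended Formulations, Lower Bounds, Divisible Capacities

## 1 Introduction

Given a mixed-integer set $X$, we ask how small a linear system that projects onto $\mathrm{conv}(X)$ can be.

An *extended formulation* of a polyhedron $P$ is a system of linear inequalities and equations, in the original variables and possibly others, whose solution set projects onto $P$. It has *size* $N\times D$ if it has at most $N$ constraints and at most $D$ variables in all. A formulation of $\mathrm{conv}(X)$ is *compact* if $N$ and $D$ are polynomial in the dimensions of the system defining $X$. Our lower bounds do not count equations, and they allow arbitrary real coefficients.

Both parameters matter when a formulation is added to a larger model once for each item or each cut. We study them for the sets

$$X^{FDIV}=\Big\{(s,x,y)\in\mathbb R_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ s+\sum_{j=1}^n x_j\ge b,\ \ x_j\le C_jy_j\ \text{ for all } j\Big\},$$

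$$X^{2DIV}=\{(s,y,z)\in\mathbb R_+\times\mathbb Z^m_+\times\mathbb Z^m_+:\ s+y_t+Cz_t\ge b_t\ \text{ for all } t\}.$$

Here $b>0$, the capacities $C_1|C_2|\cdots|C_n$ are positive integers, and $C\ge2$ is an integer. All data are rational, so each convex hull is a polyhedron with the same recession cone as the linear relaxation [10]. Using Balas' formulation for a union of polyhedra [2], Conforti and Wolsey [8] obtained sizes $O(n^4)\times O(n^4)$ and $O(m^3)\times O(m^2)$ for these sets. We prove the following, with logarithms to base 2.

- For every integer $1\le\ell\le n/\log n$, $\mathrm{conv}(X^{FDIV})$ has a formulation of size $O(2^\ell n^2)\times O(n^2/\ell)$ (Theorem 7).
- If $C_1<\dots<C_n<b$ and $C_1$ does not divide $b$, this is optimal up to constant factors. Every formulation has $\Omega(n^2)$ inequalities, and every formulation with $O(2^\ell n^2)$ inequalities has $\Omega(n^2/\ell)$ variables (Theorem 8). An example is $C_j=2^j$ with any odd $b>2^n$.
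- For every integer $h\ge1$, $\mathrm{conv}(X^{2DIV})$ has a formulation of size $O(2^hm^2)\times O(hm^{1+1/h})$ (Theorem 12). In particular, $O(m\log m)$ variables suffice for a compact formulation.

In both sets the vertices fall into quadratically many classes indexed by pairs, and a union of polyhedra gives each pair a multiplier. The issue is whether this matrix of multipliers can be replaced by much fewer variables. For the flow instances above, a compact formulation can save a logarithmic factor and no more. For the mixing set, only $O(m)$ partial sums of the matrix are needed exactly, and this allows most of it to be eliminated.

Inequalities and formulations for knapsack and flow sets with several capacities have been studied by Pochet and Wolsey [12], Atamtürk [1], and Wolsey and Yaman [15]. Zhao and de Farias [17] and Conforti, Di Summa and Wolsey [7] treat divisible mixing sets with one integer variable per row. Van Vyve [14] gave a formulation of size $O(m^2)\times O(m)$ for the continuous mixing set. The version with an upper bound, which is the remaining example of [8], falls within the network framework of [5] and is not considered here. For our two sets we know of no published improvement on [8] and no published superlinear lower bound.

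The closest result on the number of variables is that of Conforti, Di Summa and Faenza [6]. By counting facets, they show that compact formulations for the union of two specially constructed polytopes in $\mathbb R^d$ need $\Omega(d)$ additional variables. Our bound is nearly quadratic in the dimension. It combines a rank count with the support arguments that go back to Yannakakis [16] (see also [9]). As in the work of Pelleriti and Pokutta on spanning trees [11], a witness is chosen at random after the formulation has been fixed.

## 2 Extended formulations and unions with two indices

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and we take $B\bmod C$ in $[0,C)$. The first lemma is the source of our lower bounds.

**Lemma 1** *Let $\theta_1<\dots<\theta_a$, and let $v^{ik}$, for $i\in[a]$ and $k\in[q]$, be points of a polyhedron $P$. Suppose that for every $l\in[a]$ and $S\subseteq[q]$ there is an affine function, nonnegative on $P$, whose value at $v^{ik}$ is*

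$$M^{l,S}_{ik}=\begin{cases}(\theta_i-\theta_l)_+&\text{if }k\in S,\\(\theta_l-\theta_i)_+&\text{if }k\notin S.\end{cases}$$

*If $P$ has an extended formulation with $N$ inequalities and $D$ variables, then for every integer $c\ge0$*

$$q(a-1)\le c(D+1)+(c+3)2^{-c-1}N.$$

**Proof:** Lift each $v^{ik}$ to a solution of the formulation. The slacks of an inequality at these solutions form a nonnegative $a\times q$ matrix. Slacks are affine functions of $D$ variables, so the $N$ matrices span a space of dimension at most $D+1$.

The function associated with $(l,S)$ has minimum zero on $P$, attained at $v^{l1}$. By linear programming duality, $M^{l,S}$ is a nonnegative combination of the slack matrices. Call a slack matrix *$S$-admissible* if, for some $l$, it vanishes wherever $M^{l,S}$ does. Only $S$-admissible matrices can have a positive coefficient in the combination.

Let $w(A)$ be the number of nonzero columns of a slack matrix $A$, and pick a positive entry $(i_k,k)$ in each of them. If $A$ is $S$-admissible, then $S$ meets these columns exactly in $\{k:i_k>l\}$ for some $l$. These sets form a chain, so there are at most $w(A)+1$ of them. For a uniformly random $S$, the matrix $A$ is therefore $S$-admissible with probability at most $(w(A)+1)2^{-w(A)}$.

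For integers $j\ge1$ we have $j(j+1)2^{-j}\le3/2$ and $j2^{-j}\le1/2$, so $j(j+c+1)2^{-j-c}\le(c+3)2^{-c-1}$. Taking expectations, we find a set $S$ with

$$\sum_{A\ S\text{-admissible}}(w(A)-c)_+\le(c+3)2^{-c-1}N.$$

Among the $S$-admissible matrices choose a basis $\mathcal B$ of their span. Then $|\mathcal B|\le D+1$, and the span contains $M^{1,S},\dots,M^{a,S}$. For each $k$, the $k$-th columns of these $a$ matrices form a strictly triangular matrix of rank $a-1$. Hence at least $a-1$ members of $\mathcal B$ have a nonzero $k$-th column. Summing over $k$ gives

$$q(a-1)\le\sum_{A\in\mathcal B}w(A)\le c|\mathcal B|+\sum_{A\in\mathcal B}(w(A)-c)_+,$$

and the result follows. □

The matching upper bound uses the following cones. For $\theta\in\mathbb R^n$ and $E\subseteq[n]\times[n]$, let

$$T(\theta,E)=\mathrm{cone}\{(e_i,e_k,\theta_ie_k):(i,k)\in E\}.$$

We denote the three blocks of coordinates by $(\lambda,\mu,\xi)$.

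We need a classical theorem on the convex order (Blackwell [4], Strassen [13]). Consider finitely many reals $\theta_i,\zeta_k$ with weights $\lambda_i,\mu_k\ge0$. Suppose that $\sum\lambda_i=\sum\mu_k$, that $\sum\lambda_i\theta_i=\sum\mu_k\zeta_k$, and that

$$\sum_k\mu_k(\zeta_k-t)_+\le\sum_i\lambda_i(\theta_i-t)_+\quad\text{for all }t\in\mathbb R.\tag{1}$$

Then there are $\pi_{ik}\ge0$ with $\sum_k\pi_{ik}=\lambda_i$, $\sum_i\pi_{ik}=\mu_k$ and $\sum_i\theta_i\pi_{ik}=\mu_k\zeta_k$.

**Lemma 2** *For nonempty $I,J\subseteq[n]$, the cone $T(\theta,I\times J)$, viewed in $\mathbb R^I\times\mathbb R^J\times\mathbb R^J$, is described by*

$$\lambda\ge0,\qquad\mu\ge0,\qquad\sum_i\lambda_i=\sum_k\mu_k,\qquad\sum_i\theta_i\lambda_i=\sum_k\xi_k,$$

$$\sum_{k\in S}(\xi_k-\theta_l\mu_k)\le\sum_{i\in I}(\theta_i-\theta_l)_+\lambda_i\quad\text{for }l\in I,\ S\subseteq J.\tag{2}$$

**Proof:** The generators satisfy the system. Conversely, take a solution, and let $\theta_{\min}$ and $\theta_{\max}$ be the extreme values of $\theta$ on $I$. Inequality (2) with $\theta_l=\theta_{\max}$ and $S=\{k\}$ gives $\xi_k\le\theta_{\max}\mu_k$. With $\theta_l=\theta_{\min}$ and $S=J\setminus\{k\}$, together with the equations, it gives $\xi_k\ge\theta_{\min}\mu_k$. So $\xi_k=\mu_k\zeta_k$ for some $\zeta_k\in[\theta_{\min},\theta_{\max}]$.

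Maximizing over $S$ in (2) gives (1) at each $t=\theta_l$. Between consecutive values $\theta_l$, the left side of (1) is convex and the right side is affine. Outside $[\theta_{\min},\theta_{\max}]$ the two sides agree. Hence (1) holds, and the numbers $\pi_{ik}$ express $(\lambda,\mu,\xi)$ in terms of the generators. □

**Lemma 3** *Suppose that $n\ge2$ and that $\{k:(i,k)\in E\}$ is an interval for every $i$. Then for every integer $1\le\ell\le n/\log n$, the cone $T(\theta,E)$ has an extended formulation of size $O(2^\ell n^2)\times O(n^2/\ell)$.*

**Proof:** Rounding down, assume that $\ell$ is a power of two. A *block* is a subset of $[n]$ of the form $\{r2^e+1,\dots,(r+1)2^e\}$, where $r,e\ge0$ are integers and $2^e\le\ell$. Partition the interval of each $i$ into at most $n/\ell+2\log\ell$ blocks, and let $I_J$ be the set of indices $i$ that use block $J$.

Then $T(\theta,E)$ is the Minkowski sum of the cones $T(\theta,I_J\times J)$ with $I_J\neq\emptyset$. By Lemma 2, each summand needs $|I_J|+2|J|$ variables and $O(2^\ell|I_J|)$ constraints. Finally, both $\sum_J|I_J|\le n(n/\ell+2\log\ell)$ and $\sum_J|J|\le n(1+\log\ell)$ are $O(n^2/\ell)$. □

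The last lemma describes a situation in which far more can be saved. Fix $1\le p\le2m+1$ and $l_1,\dots,l_m\in\{0,\dots,p\}$. A *distribution* is a nonnegative matrix $(\pi_{ij})$, with $1\le i\le p$ and $0\le j\le m$, whose entries sum to one. Its partial sums are

$$\Pi_{l,t}=\sum_{i\le l,\ j<t}\pi_{ij}\qquad(0\le l\le p,\ \ 0\le t\le m+1).$$

Pairs of the form $(l,m+1)$, $(p,t)$ or $(l_t,t)$ are called *pinned*. The proof below applies the Fréchet lower bound for a joint distribution inside each cell of a range tree [3].

**Lemma 4** *For every integer $h\ge1$ there is a polyhedron $U$, described with $O(hm^{1+1/h})$ variables and constraints, and there are functions $\Gamma_{l,t}$ on $U$, such that:*

1. *Each $\Gamma_{l,t}$ is the maximum of at most $2^h$ linear functions, and it is linear if $(l,t)$ is pinned.*
2. *For every $u\in U$ there is a distribution with $\Pi_{l,t}=\Gamma_{l,t}(u)$ for all $(l,t)$.*
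3. *For every distribution there is $u\in U$ with $\Gamma_{l,t}(u)\le\Pi_{l,t}$ for all $(l,t)$, and with equality at the pinned pairs.*

**Proof:** Let $k=\lceil(m+1)^{1/h}\rceil$. Take a tree of depth at most $h$ whose nodes are integer intervals $J=[\alpha,\gamma)$. The root is $[0,m+1)$, the leaves are singletons, and each internal node is partitioned into at most $k$ children. The *division points* of an internal node are $\alpha$, $\gamma$ and the endpoints of its children. Each $t\in[m]$ is an interior division point of exactly one node.

Let $L_J=\{0,\dots,p\}$ for the root, and $L_J=\{0,p\}\cup\{l_t:\alpha<t<\gamma\}$ for the other nodes. The set of a child is contained in that of its parent.

For each internal node $J=[\alpha,\gamma)$, each $l\in L_J$ and each division point $\beta$, introduce a variable $u_J(l,\beta)$. It is meant to represent $\Pi_{l,\beta}-\Pi_{l,\alpha}$. The polyhedron $U$ is defined by the following constraints.

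- $u_J(0,\beta)=u_J(l,\alpha)=0$, and $u_J(p,m+1)=1$ at the root.
- $u_J(l'',\beta'')-u_J(l'',\beta')\ge u_J(l',\beta'')-u_J(l',\beta')$ for consecutive $l'<l''$ in $L_J$ and each child $[\beta',\beta'')$ of $J$.
- $u_{J'}(l,\beta'')=u_J(l,\beta'')-u_J(l,\beta')$ for each internal child $J'=[\beta',\beta'')$ of $J$ and each $l\in L_{J'}$.

Each level of the tree contributes $O(km)$ variables and constraints.

Set $\Gamma_{l,0}=0$, and $\Gamma_{l,m+1}=u_J(l,m+1)$ with $J$ the root. Going down the tree, for each interior division point $\beta$ of $J=[\alpha,\gamma)$ set

$$\Gamma_{l,\beta}=\max\big\{\Gamma_{l,\alpha}+u_J(l^-,\beta),\ \ \Gamma_{l,\gamma}-u_J(l^+,\gamma)+u_J(l^+,\beta)\big\},\tag{3}$$

where $l^-\le l\le l^+$ are the nearest elements of $L_J$. The number of linear pieces at most doubles at each level, so it never exceeds $2^h$.

**Claim:** *Fix $u\in U$. For each node $J=[\alpha,\gamma)$, the function $F_J(l)=\Gamma_{l,\gamma}-\Gamma_{l,\alpha}$ is nondecreasing and $F_J(0)=0$. If $J$ is internal, then $F_J(l)=u_J(l,\gamma)$ for $l\in L_J$.*

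This holds at the root. Assume it for an internal node $J$. For $l\in L_J$ the two terms of (3) coincide, so for every division point $\beta$

$$\Gamma_{l,\beta}-\Gamma_{l,\alpha}=u_J(l,\beta)\qquad(l\in L_J).\tag{4}$$

With the constraints of $U$, this gives both equalities of the claim for the children of $J$. For monotonicity, take consecutive $l'<l''$ in $L_J$ and put

$$\nu(\beta)=\big(u_J(l'',\gamma)-u_J(l'',\beta)\big)-\big(u_J(l',\gamma)-u_J(l',\beta)\big).$$

The function $\nu$ is nonincreasing, with $\nu(\alpha)=F_J(l'')-F_J(l')$ and $\nu(\gamma)=0$. For $l'\le l\le l''$ let $x=F_J(l)-F_J(l')\in[0,\nu(\alpha)]$. By (3) and (4), every division point $\beta$, including $\alpha$ and $\gamma$, satisfies

$$\Gamma_{l,\beta}-\Gamma_{l,\alpha}=u_J(l',\beta)+(x-\nu(\beta))_+.$$

So for a child $J'=[\beta',\beta'')$, the value $F_{J'}(l)$ on this range is a constant plus $(x-\nu(\beta''))_+-(x-\nu(\beta'))_+$. This is nondecreasing in $x$, and hence in $l$. The claim is proved.

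Applied to the leaves, the claim shows that $\pi_{ij}=F_{\{j\}}(i)-F_{\{j\}}(i-1)$ is a distribution with partial sums $\Gamma_{l,t}$. This proves 2.

Next let $t\in[m]$ and $l\in\{p,l_t\}$. Let $J_0\supset\dots\supset J_e$ be the path from the root to the node having $t$ as an interior division point. Let $\alpha_d$ be the left endpoint of $J_d$, and put $\alpha_{e+1}=t$. Since $l$ belongs to every $L_{J_d}$, equation (4) gives

$$\Gamma_{l,t}=\sum_{d=0}^e u_{J_d}(l,\alpha_{d+1}).\tag{5}$$

At the other pinned pairs $\Gamma_{l,t}$ is linear by definition. This proves 1.

Finally, given a distribution, set $u_J(l,\beta)=\Pi_{l,\beta}-\Pi_{l,\alpha}$. Then $u\in U$, and $\Gamma=\Pi$ at the pinned pairs, by definition or by (5). Since $\pi\ge0$,

$$u_J(l^-,\beta)\le\Pi_{l,\beta}-\Pi_{l,\alpha}\qquad\text{and}\qquad u_J(l^+,\gamma)-u_J(l^+,\beta)\ge\Pi_{l,\gamma}-\Pi_{l,\beta}.$$

Induction on (3) now gives $\Gamma\le\Pi$, which proves 3. □

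## 3 Two examples

We apply Lemmas 1 and 3 to the flow model, and Lemma 4 to the mixing set.

### 3.1 The Flow Model with Divisible Capacities

Assume $n\ge2$, and let $\delta_j=b\bmod C_j$ and $\varepsilon_j=C_j-\delta_j$. Then $b-\delta_j$ is the largest multiple of $C_j$ not exceeding $b$, and $b+\varepsilon_j$ is the next multiple. By divisibility, both sequences are nondecreasing.

The following is a slightly more precise form of Lemma 13 of [8], and it is proved in the same way.

**Lemma 5** *Let $(s,x,y)$ be a vertex of $\mathrm{conv}(X^{FDIV})$. Put $z_j=\lfloor x_j/C_j\rfloor$ and $B=s+\sum_jC_jz_j$. Then one of the following holds.*

1. *$x_j=C_jz_j$ for all $j$, $y=z$, and $B\in\{b,b+\varepsilon_1,\dots,b+\varepsilon_n\}$.*
2. *There are $i,k,\alpha$ such that $x=(C_jz_j)_j+\alpha e_k$, $y=z+e_k$, $B=b-\alpha$, and either*
   - *(a) $i\le k$ and $\alpha=\delta_i$, or*
   - *(b) $\varepsilon_i<\varepsilon_k$, $C_k\le b$ and $\alpha=C_k-\varepsilon_i$.*

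**Proof:** No nonzero vector can be both added to and subtracted from a vertex without leaving $X^{FDIV}$. In particular $y_j=\lceil x_j/C_j\rceil$. Call $x_j$ *free* if it is not a multiple of $C_j$, and call $s$ free if it is positive. Small perturbations show that at most one variable is free, and that $s+\sum_jx_j=b$ if one is. If $x\ne0$, let $i$ be the least index with $x_i>0$.

Suppose that no $x_j$ is free and that $B>b$. Then $s=0$ and $C_i$ divides $B$. The vector $(0,C_ie_i,e_i)$ shows that $B-C_i<b$, so $B=b+\varepsilon_i$. This gives case 1.

Suppose that $x_k$ is free, and let $\alpha=x_k\bmod C_k$. Then $s=0$, $B=b-\alpha$, $i\le k$ and $\alpha\equiv b\pmod{C_i}$. If $\alpha<C_i$, then (a) holds. Otherwise $i<k$, and the vector $(0,C_i(e_i-e_k),e_i)$ shows that $\alpha>C_k-C_i$. Thus $\alpha=C_k-\varepsilon_i$. If $\varepsilon_i=\varepsilon_k$, then $\alpha=\delta_k$ and (a) holds with $i$ replaced by $k$. If $\varepsilon_i<\varepsilon_k$, then $\delta_k<\alpha\le b$, so $C_k\le b$ and (b) holds. □

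We next show that all these cases can share a single copy of the variables $(s,z)$. For $B\ge0$, let

$$X^{KDIV}(B)=\Big\{(s,z)\in\mathbb R_+\times\mathbb Z^n_+:s+\sum_jC_jz_j\ge B\Big\}.$$

Define $R(B)\in\mathbb R^{n+1}$ by $R_l(B)=B\bmod C_{l+1}$ for $0\le l<n$ and $R_n(B)=B$. For any $R\in\mathbb R^{n+1}$, let

$$K(R)=\Big\{(s,z)\in\mathbb R_+\times\mathbb R^n_+:\ s+\sum_{j\le l}C_jz_j\ge R_l\ \text{ for }0\le l\le n\Big\}.$$

**Lemma 6** *Every $(s,z)\in\mathbb R_+\times\mathbb Z^n_+$ lies in $K(R(B))$ for $B=s+\sum_jC_jz_j$. Moreover, if $R=\sum_v\nu_vR(B^v)$ is a convex combination, then every point of $K(R)$ can be written as $\sum_v\nu_v(s^v,z^v)$ with $(s^v,z^v)\in\mathrm{conv}(X^{KDIV}(B^v))$.*

**Proof:** For $l<n$, the number $s+\sum_{j\le l}C_jz_j$ is nonnegative and congruent to $B$ modulo $C_{l+1}$. This gives the first statement.

For the second, let $\Delta^v_0=R_0(B^v)$ and $\Delta^v_l=R_l(B^v)-R_{l-1}(B^v)$ for $l\ge1$. These numbers are nonnegative, they sum to $B^v$, and $C_l$ divides $\Delta_l^v$ for $l\ge1$.

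Given $(s,z)\in K(R)$, consider the following transportation problem. Source $0$ has supply $s$, and source $j\ge1$ has supply $C_jz_j$. Sink $l$ has demand $\sum_v\nu_v\Delta^v_l$ and may be served by the sources $j\le l$. The inequalities of $K(R)$ allow the sinks to be served one after another. Let $p_{jl}$ be the fraction of demand $l$ served by source $j$, with $p_{0l}=1$ if this demand is zero.

For each $v$, define $s^v=\sum_lp_{0l}\Delta^v_l$ and $C_jz^v_j=\sum_{l\ge j}p_{jl}\Delta^v_l$. This point is the expected outcome when each amount $\Delta^v_l$ is assigned entirely to one source $j\le l$, chosen with probability $p_{jl}$. By divisibility, every outcome lies in $X^{KDIV}(B^v)$. Finally $\sum_v\nu_v(s^v,z^v)\le(s,z)$, and the nonnegative difference can be added to each $(s^v,z^v)$. □

**Theorem 7** *For every integer $1\le\ell\le n/\log n$, $\mathrm{conv}(X^{FDIV})$ has an extended formulation of size $O(2^\ell n^2)\times O(n^2/\ell)$.*

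**Proof:** Let $W$ be the convex hull of the following vectors:

- $(R(B),0,0)$, for each $B$ listed in case 1 of Lemma 5;
- $(R(b-\alpha),e_k,\alpha e_k)$, for all $i,k,\alpha$ satisfying (a) or (b).

In the second family $0\le\alpha\le\min\{b,C_k\}$. We claim that $\mathrm{conv}(X^{FDIV})$ is the projection of

$$(R,\mu,\xi)\in W,\qquad(s,z)\in K(R),\qquad x_j=C_jz_j+\xi_j,\quad y_j\ge z_j+\mu_j\quad(j\in[n]).\tag{6}$$

By Lemmas 5 and 6, the projection contains all vertices. Its recession cone contains $(1,0,0)$, $(0,C_je_j,e_j)$ and $(0,0,e_j)$, which generate that of $\mathrm{conv}(X^{FDIV})$. Conversely, if $(R(B),\mu,\xi)$ is one of the listed vectors and $(s,z)\in X^{KDIV}(B)$, then $(s,(C_jz_j)_j+\xi,z+\mu)\in X^{FDIV}$. The second part of Lemma 6, together with the rays $(0,0,e_j)$, gives the other inclusion.

It remains to formulate $W$. The vectors of type (a) are the images, under one linear map, of $(e_i,e_k,\delta_ie_k)$ for $(i,k)$ in $E_1=\{(i,k):i\le k\}$.

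For type (b), note that $R(B'+B'')=R(B')+R(B'')$ whenever $0\le B'<C_k$ and $B''$ is a nonnegative multiple of $C_k$. Take $B'=\delta_k+\varepsilon_i<C_k$, first with $B''=b-\delta_k$ and then with $B''=b-\delta_k-C_k$. Subtracting gives

$$R(b+\varepsilon_i-C_k)=R(b+\varepsilon_i)+\big(R(b-\delta_k-C_k)-R(b-\delta_k)\big).$$

The first term on the right depends only on $i$, and the second only on $k$. So the vectors of type (b) are the images, under one linear map, of $(e_i,e_k,\varepsilon_ie_k)$ for $(i,k)$ in $E_2=\{(i,k):\varepsilon_i<\varepsilon_k,\ C_k\le b\}$.

Thus $W$ is a linear image of the subset of $\mathbb R^{n+1}_+\times T(\delta,E_1)\times T(\varepsilon,E_2)$ on which the first $n+1$ coordinates and the two blocks $\lambda$ have total sum one. Lemma 3 applies to both cones. The rest of (6) has size $O(n)\times O(n)$. □

We now prove the lower bound.

**Theorem 8** *Let $n\ge3$ and $C_1<\dots<C_n<b$, and suppose that $C_1$ does not divide $b$. Put $M=n(n-2)/8$. If $\mathrm{conv}(X^{FDIV})$ has an extended formulation with $N$ inequalities and $D$ variables, then*

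$$N\ge\frac{n(n-2)}{12}\qquad\text{and}\qquad D+1\ge\frac{M}{6\log(3N/M)}.$$

**Proof:** Let $g=\lfloor n/2\rfloor+1$ and $H=\{g+1,\dots,n\}$. The equations $s=0$, $s+\sum_jx_j=b$ and $x_j=C_jy_j$ for $j\le g$ define a face. Since $\delta_1>0$, the inequality $\sum_{k\in H}y_k\ge1$ is valid on this face. Let $P$ be the smaller face on which it is tight. Adding equations to the given formulation yields one for $P$ with the same $N$ and $D$.

The face $P$ is the convex hull of $P\cap X^{FDIV}$. Each point of this set has one *active* index $k\in H$, with $y_k=1$ and

$$0\le x_k=b-\sum_{j\le g}C_jy_j\le C_k.$$

All other variables indexed by $H$ vanish. The point is thus determined by $k$ and $(y_1,\dots,y_g)$.

For $l\in[g]$ write $Z_l=\sum_{j<l}C_jy_j$. For $j<g$ let $\beta_j=(\delta_{j+1}-\delta_j)/C_j$. This is an integer with $0\le\beta_j\le C_{j+1}/C_j-1$.

**Claim 1:** *For $l\in[g]$ and $S\subseteq H$, the function $Z_l+\sum_{k\in S}(x_k-\delta_ly_k)$ is nonnegative on $P$. There are points $v^{ik}\in P$, for $i\in[g]$ and $k\in H$, at which it equals $(\delta_i-\delta_l)_+$ if $k\in S$ and $(\delta_l-\delta_i)_+$ otherwise.*

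If the active index $k$ is not in $S$, the value is $Z_l\ge0$. Otherwise it is $Z_l+x_k-\delta_l$. This is nonnegative because $Z_l+x_k$ is nonnegative and congruent to $b$ modulo $C_l$.

Let $v^{ik}$ have active index $k$ and

$$(y_1,\dots,y_g)=\sum_{i\le j<g}\beta_je_j+\frac{b-\delta_g}{C_g}\,e_g.$$

At this point $x_k=\delta_i$ and $Z_l=(\delta_l-\delta_i)_+$, which proves the claim.

The sequence $\delta$ may take few distinct values, so we need a similar construction for $\varepsilon$. Define $\rho_1=1$ and $\rho_{j+1}=(\beta_j+1)\rho_j$. The next claim is a form of the partition inequalities of [12].

**Claim 2:** *If $y\in\mathbb Z^g_+$, $t\in\mathbb Z$ and $Z_l\ge\delta_l+tC_l$, then $\sum_{j<l}\rho_jy_j\ge(t+1)\rho_l$.*

This is trivial for $t<0$, which is the only possibility when $l=1$. For the induction step, let $t\ge0$ and $Z_{l+1}\ge\delta_{l+1}+tC_{l+1}$. Since $C_{l+1}\ge(\beta_l+1)C_l$, we get

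$$Z_l\ge\delta_l+\big((t+1)(\beta_l+1)-1-y_l\big)C_l.$$

By induction $\sum_{j<l}\rho_jy_j\ge(t+1)\rho_{l+1}-\rho_ly_l$, as required.

**Claim 3:** *Let $\psi_l=(C_l/\rho_l)\sum_{j<l}\rho_jy_j-Z_l$. For $l\in[g]$ and $S\subseteq H$, the function $\psi_l+\sum_{k\in S}(C_ky_k-x_k-\varepsilon_ly_k)$ is nonnegative on $P$. There are points $\bar v^{ik}\in P$, for $i\in[g]$ and $k\in H$, at which it equals $(\varepsilon_i-\varepsilon_l)_+$ if $k\in S$ and $(\varepsilon_l-\varepsilon_i)_+$ otherwise.*

Since $\rho_l/\rho_j\le C_l/C_j$ for $j<l$, we have $\psi_l\ge0$. This settles the case where the active index $k$ is not in $S$. Suppose that $k\in S$, and let $t=\lfloor(Z_l-\delta_l)/C_l\rfloor$. The number $C_k-x_k$ is nonnegative and congruent to $Z_l-\delta_l$ modulo $C_l$, so

$$C_k-x_k\ge Z_l-\delta_l-tC_l.$$

Claim 2 gives $\psi_l\ge(t+1)C_l-Z_l$. Adding the two inequalities yields $\psi_l+C_k-x_k\ge\varepsilon_l$.

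Let $\bar v^{ik}$ have active index $k$ and

$$(y_1,\dots,y_g)=e_i+\sum_{i\le j<g}\beta_je_j+\frac{b-\delta_g-C_k}{C_g}\,e_g.$$

The last coefficient is a nonnegative integer, because $C_k$ is a multiple of $C_g$ not exceeding $b$. At this point $C_k-x_k=\varepsilon_i$. If $l\le i$, then $\psi_l=0$. If $l>i$, then $\sum_{j<l}\rho_jy_j=\rho_l$ and $Z_l=\delta_l+\varepsilon_i$, so $\psi_l=\varepsilon_l-\varepsilon_i$. Hence $\psi_l=(\varepsilon_l-\varepsilon_i)_+$, which proves the claim.

The sum $\delta_j+\varepsilon_j=C_j$ is strictly increasing. So one of the two sequences takes $a\ge1+(g-1)/2$ distinct values on $[g]$. Keep one index for each of these values, and apply Lemma 1 with Claim 1 or Claim 3 and with $q=n-g$. Since $q(g-1)/2\ge M$, every integer $c\ge0$ satisfies

$$M\le c(D+1)+(c+3)2^{-c-1}N\le c(D+1)+\tfrac32\,2^{-c/2}N.$$

Taking $c=0$ gives $N\ge2M/3$. Now take $c=\lceil2\log(3N/M)\rceil\le3\log(3N/M)$. The last term is then at most $M/2$, and the bound on $D$ follows. □

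Some hypothesis on $b$ is necessary: if $C_n$ divides $b$, the linear relaxation is already the convex hull. For an arbitrary instance one can pass to a face on which some of the $y_j$ vanish. Theorem 8 then applies with $n$ replaced by the number of distinct capacities that are smaller than $b$ and do not divide it, provided there are at least three.

**Proposition 9** *Under the hypotheses of Theorem 8, the least number of inequalities in an extended formulation of $\mathrm{conv}(X^{FDIV})$ is $\Theta(n^2)$. There is an absolute constant $\kappa$ such that, for $\kappa n^2\le N\le2^{n/\log n}$, the least number of variables in a formulation with at most $N$ inequalities is*

$$\Theta\!\left(\frac{n^2}{\log(N/n^2)}\right).$$

*The implied constants are absolute.*

**Proof:** The lower bounds follow from Theorem 8. Let $A\ge1$ be such that the formulations of Theorem 7 have at most $A2^\ell n^2$ constraints. For the first statement take $\ell=1$. For the second take $\kappa=4A^2$ and $\ell=\lfloor\log(N/(An^2))\rfloor$. Then $1\le\frac12\log(N/n^2)\le\ell\le n/\log n$. □

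### 3.2 The Mixing Set with Two Capacities

Write $b_t=a_t+f_t$ with $a_t=\lfloor b_t\rfloor$. Put $f_0=0$ and number the rows so that $f_1\le\dots\le f_m$. Let $Y$ be the set obtained from $X^{2DIV}$ by allowing $z\in\mathbb Z^m$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 10** $\mathrm{conv}(X^{2DIV})=\mathrm{conv}(Y)\cap\{z\ge0\}$.

**Proof:** One inclusion is clear. For the other, take a convex combination of finitely many points of $Y$ that satisfies $z\ge0$. The weight vectors with this property form a rational polytope, so it suffices to treat rational weights. By repeating points, we may assume that the weights are equal. We modify pairs of points $(s,y,z)$ and $(s',y',z')$, keeping them in $Y$ and preserving their sum.

If $s'>s+C$, add $(C,0,-\mathbf 1)$ to the first point and subtract it from the second. The sum of squares of the $s$-values decreases, and these values range over a finite set. So eventually all $s$-values are within $C$ of each other.

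Next, if $z'_t\ge z_t+2$, move one unit from $z'_t$ to $z_t$, and move $\min\{y_t,C\}$ units from $y_t$ to $y'_t$. The first point stays feasible, and so does the second if $y_t\ge C$. If $y_t<C$, the new left side of row $t$ at the second point is

$$s'+y'_t+y_t+C(z'_t-1)\ge(s-C)+y_t+C(z_t+1)\ge b_t.$$

The sum of squares of the $z_t$-values decreases. So eventually, for each $t$, these integers differ by at most one. Their average is nonnegative, and hence all of them are. □

Let $\tau_1>\dots>\tau_p=0$ be the distinct numbers among $0$, $a_t\bmod C$ and $(a_t+1)\bmod C$ for $t\in[m]$. Then $p\le2m+1$. Define

$$d_{tij}=\begin{cases}a_t-\tau_i+1&\text{if }j<t,\\a_t-\tau_i&\text{if }j\ge t,\end{cases}\qquad r_{ti}=(a_t-\tau_i)\bmod C,$$

and let $\Omega_t=\{0,C\}\cup\{r_{ti},\,r_{ti}+1:i\in[p]\}$.

For an integer $d$, let $Q(d)=\mathrm{conv}\{(y,z)\in\mathbb Z_+\times\mathbb Z:y+Cz\ge d\}$. The linear functions that are bounded below on $Q(d)$ are the nonnegative multiples of $y+\theta z$ with $0\le\theta\le C$. The minimum of $y+\theta z$ is attained at $z=\lfloor d/C\rfloor$ or $z=\lfloor d/C\rfloor+1$, and it equals

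$$\varphi_\theta(d)=\theta\lfloor d/C\rfloor+\min\{\theta,\ d\bmod C\}.$$

**Lemma 11** *The following system, in which $\pi$ ranges over the distributions, is an extended formulation of $\mathrm{conv}(Y)$:*

$$\sigma\ge0,\qquad s=C\sigma+\sum_{i,j}(\tau_i+f_j)\pi_{ij},\tag{7}$$

$$y_t+\theta(z_t+\sigma)\ge\sum_{i,j}\varphi_\theta(d_{tij})\pi_{ij}\quad\text{for }t\in[m],\ \theta\in\Omega_t.\tag{8}$$

**Proof:** Take a solution. As a function of $\theta\in[0,C]$, the right side of (8) is piecewise linear with breakpoints in $\Omega_t$. So (8) holds for all $\theta\in[0,C]$. This says that $(y_t,z_t+\sigma)$ lies in the Minkowski sum $\sum_{i,j}\pi_{ij}Q(d_{tij})$. Therefore $(s-C\sigma,y,z+\sigma\mathbf 1)$ is a convex combination of points of the sets $\{\tau_i+f_j\}\times\prod_tQ(d_{tij})$. These sets lie in $\mathrm{conv}(Y)$, because $\tau_i+f_j+d_{tij}\ge b_t$. Adding $\sigma(C,0,-\mathbf 1)$ shows that $(s,y,z)\in\mathrm{conv}(Y)$.

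Conversely, the recession cone of $\mathrm{conv}(Y)$ is pointed and is generated by $(C,0,-\mathbf 1)$, $(0,Ce_t,-e_t)$ and $(0,0,e_t)$. All of these are recession directions of the projection. It remains to consider a vertex $(s,y,z)$.

The direction $(C,0,-\mathbf 1)$ shows that $s<C$. Either $s=0$ or some row is tight, so $s=\tau+f_j$ for an integer $\tau$ and some $j$, which we take as large as possible. After rounding, row $t$ reads $\tau+y_t+Cz_t\ge a_t+1$ if $j<t$, and $\tau+y_t+Cz_t\ge a_t$ if $j\ge t$.

If $\tau\ge1$, some row with $y_t=0$ is tight in this rounded form. Otherwise we could change $s$ by $\pm1$ and all positive $y_t$ by $\mp1$. Hence $\tau=\tau_i$ for some $i$, and the vertex satisfies (7) and (8) with $\pi_{ij}=1$ and $\sigma=0$. □

**Theorem 12** *For every integer $h\ge1$, $\mathrm{conv}(X^{2DIV})$ has an extended formulation of size $O(2^hm^2)\times O(hm^{1+1/h})$.*

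**Proof:** Let $l_t$ be the number of indices $i$ with $\tau_i>a_t\bmod C$, and define the pinned pairs accordingly. The row and column sums of $\pi$ are linear functions of the pinned values of $\Pi$. Hence so is the sum in (7).

For integer $\theta\in[0,C]$, the difference $\varphi_\theta(d+1)-\varphi_\theta(d)$ is $1$ if $d\bmod C<\theta$, and $0$ otherwise. The right side of (8) is therefore

$$\sum_i\varphi_\theta(a_t-\tau_i)\sum_j\pi_{ij}\ +\sum_{i:\,r_{ti}<\theta}\ \sum_{j<t}\pi_{ij}.$$

The numbers $r_{ti}$ increase along the cyclic order $i=l_t+1,\dots,p,1,\dots,l_t$. So, for some $l$ depending only on $t$ and $\theta$, the second term equals

$$\Pi_{l,t}-\Pi_{l_t,t}\qquad\text{or}\qquad\Pi_{l,t}+\Pi_{p,t}-\Pi_{l_t,t}.$$

Thus the right side of (8) is a linear function of the pinned values, plus a single value $\Pi_{l,t}$ with coefficient $+1$.

Now replace the variables $\pi$ by the variables $u\in U$ of Lemma 4, and each $\Pi_{l,t}$ by $\Gamma_{l,t}(u)$. By part 2 of that lemma, every solution of the new system gives a solution of (7) and (8) with the same $(s,y,z)$. By part 3, the converse holds. By part 1, equation (7) stays linear, and each of the $O(m^2)$ inequalities (8) is equivalent to at most $2^h$ linear inequalities. By Lemma 10, adding $z\ge0$ completes the formulation. □

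Taking $h=\lceil1/\eta\rceil$ and $h=\lceil\eta\log m\rceil$, for $m\ge2$, gives the following.

**Proposition 13** *For every fixed $\eta>0$, $\mathrm{conv}(X^{2DIV})$ has extended formulations of sizes $O(m^2)\times O(m^{1+\eta})$ and $O(m^{2+\eta})\times O(m\log m)$.*

Since $\mathrm{conv}(X^{2DIV})$ has dimension $2m+1$, the number of variables in the second formulation is optimal up to a factor $O(\log m)$. We leave open whether a compact formulation with $O(m)$ variables exists.

## References

[1] A. Atamtürk. On capacitated network design cut-set polyhedra. *Mathematical Programming*, 92:425–437, 2002.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] J.L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229, 1980.

[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

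[5] M. Conforti, M. Di Summa, F. Eisenbrand, and L.A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34:194–209, 2009.

[6] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180:311–326, 2020.

[7] M. Conforti, M. Di Summa, and L.A. Wolsey. The mixing set with divisible capacities. In *Proceedings of IPCO 2008*, LNCS 5035, pages 435–449. Springer, 2008.

[8] M. Conforti and L.A. Wolsey. Compact formulations as a union of polyhedra. CORE Discussion Paper 2005/62 (whose numbering we follow); *Mathematical Programming*, 114:277–289, 2008.

[9] S. Fiorini, V. Kaibel, K. Pashkovich, and D.O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313:67–83, 2013.

[10] R.R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

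[11] N. Pelleriti and S. Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

[12] Y. Pochet and L.A. Wolsey. Integer knapsack and flow covers with divisible coefficients: Polyhedra, optimization and separation. *Discrete Applied Mathematics*, 59:57–74, 1995.

[13] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

[14] M. Van Vyve. The continuous mixing polyhedron. *Mathematics of Operations Research*, 30:441–452, 2005.

[15] L.A. Wolsey and H. Yaman. Continuous knapsack sets with divisible capacities. *Mathematical Programming*, 156:1–20, 2016.

[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

[17] M. Zhao and I.R. de Farias Jr. The mixing-MIR set with divisible capacities. *Mathematical Programming*, 115:73–103, 2008.
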